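# Regularity of Chromaticity Colorization via Total Nuclear Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Total variation colorization fills a region of a planar image with a sphere valued chromaticity field of bounded variation. We study this field when the derivative is measured by the nuclear norm. For arbitrary color data, we prove that in the interior of the region to be colorized every minimizer has no Cantor part, its gradient has rank at most one, and almost every point with nonzero gradient lies on a straight segment of constant color. All three properties fail if the sphere constraint is removed. For the Frobenius norm used by Kang and March, we obtain the same description in open parts of that region where the gradient has rank at most one, and hence for all data lying on a half great circle. The general Frobenius case is left open.

## 1 Introduction

This paper concerns the structure of the colors that a variational method creates where no color is given. Kang and March [16] separate an image into its brightness, which is known, and its chromaticity $C:\Omega\to S^2$, which is known only outside a set $D$. Their first model recovers $C$ by minimizing its total variation plus a fitting term. They prove that minimizers exist and can be approximated by penalizing the constraint. This places $C$ in $BV$, but does not say whether $C$ consists of edges and gradual transitions or also has a fractal component, namely a Cantor part.

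Without the constraint, no such regularity can be expected: every monotone function of one coordinate, including the Cantor staircase, is a local minimizer of the total variation. The model of [16] has a feature that changes the answer. A gradual transition through an angle $\theta$ costs $\theta$, while an edge costs only the chord

$$2\sin(\theta/2)=\theta-\theta^3/24+\dots$$

We show that this third order difference has a strong regularizing effect.

A vectorial total variation depends on a matrix norm [10], and [16] uses the Frobenius norm. We work mainly with the nuclear norm, used in imaging in [14]. The two norms give the same cost to edges and Cantor parts. The nuclear norm is the one that results from approximation by piecewise constant maps [5].

We prove that planar, sphere valued local minimizers of the total nuclear variation belong to $SBV$ and have gradient of rank at most one. Their gradual transitions consist of straight segments of constant color. This describes nuclear norm colorization in the interior of $D$ for all data. For the Frobenius norm our result is partial, since it applies only where the gradient has rank at most one. This includes all data made of two colors and their mixtures.

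The closest earlier results concern scalar energies with a concave jump cost. In one dimension, Cantor parts are excluded in [6], and piecewise constant minimizers are obtained in [12]. In higher dimensions, Dal Maso and Garroni [9] expect Cantor parts to be absent in cohesive fracture. They prove a gradient bound where a minimizer is $C^1$, assuming a second order difference between the two costs. The $SBV$ theorem of Ambrosio and De Lellis [3] for planar Hamilton–Jacobi equations is related to the eikonal examples of Section 2. The partial regularity theory of [13] requires strong quasiconvexity, which norms lack, while [11] constructs regular flows from regular data. We know of no published $SBV$ theorem for general $S^2$ valued minimizers in two dimensions, where a reduction to level sets is unavailable.

Since the gain is of third order, the leading terms of a comparison must cancel exactly. We associate with a minimizer a convex potential, the analogue of the Airy stress function, and paint one of its sublevel sets with a single color. A sharp trace inequality cancels the leading terms. This inequality is a boundary relative of the Brascamp–Lieb inequality [7], and its proof uses a weighted integration by parts of the kind used for Steklov eigenvalues in [18]. The affine normalization of sublevel sets is borrowed from Monge–Ampère theory [8].

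Section 2 states the results and constructs the potential. Section 3 estimates the cost of inserting a constant color. Section 4 proves regularity.

## 2 Colorization via total nuclear variation minimization

For an $m\times2$ matrix $A$, let $|A|$ be the Frobenius norm and $|A|_*=\operatorname{tr}(A^TA)^{1/2}$ the nuclear norm. Then $|A|\le|A|_*$, with equality exactly when $A$ has rank at most one. If $U\subset\mathbb R^2$ is open and $u\in BV(U;\mathbb R^m)$, then

$$Du=\nabla u\,dx+(u^+-u^-)\otimes n\,\mathcal H^1\llcorner J_u+D^{\rm c}u,$$

and $u\in SBV$ means that the Cantor part $D^{\rm c}u$ vanishes. We use the standard theory of traces, slicing and chain rules from [4]. By Alberti's theorem [1], the singular part of $Du$ has rank one, so

$$|Du|_*-|Du|=(|\nabla u|_*-|\nabla u|)\,dx. \tag{1}$$

Let $\Omega=]0,1[^2$, let $D\subset\Omega$ be measurable, and let $C_o\in L^\infty(\Omega\setminus D;S^2)$ and $\lambda>0$. The problem of [16] and its nuclear norm version are

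$$(\mathcal P)\qquad\min\Big\{|DC|(\Omega)+\lambda\int_{\Omega\setminus D}|C-C_o|^2dx:\ C\in BV(\Omega;S^2)\Big\},$$

$$(\mathcal P_*)\qquad\min\Big\{|DC|_*(\Omega)+\lambda\int_{\Omega\setminus D}|C-C_o|^2dx:\ C\in BV(\Omega;S^2)\Big\}.$$

We call $u\in BV(U;S^{m-1})$ a *local minimizer* if $|Du|_*(U)\le|Du'|_*(U)$ for every $u'\in BV(U;S^{m-1})$ that equals $u$ outside a compact subset of $U$.

**Theorem 1** *Let $U\subset\mathbb R^2$ be open, let $m\ge2$, and let $u\in BV(U;S^{m-1})$ be a local minimizer of the total nuclear variation. Then:*

*(i) $D^{\rm c}u=0$;*

*(ii) $\nabla u$ has rank at most one almost everywhere;*

*(iii) almost every point where $\nabla u\ne0$ lies on an open segment at all of whose points $u$ has one and the same essential limit.*

**Theorem 2** *(a) For all data, $(\mathcal P_*)$ has a solution, and every solution satisfies (i)–(iii) in the interior of $D$.*

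*(b) A solution of $(\mathcal P)$ satisfies (i) and (iii) in every open subset of $D$ in which it satisfies (ii).*

*(c) If $C_o$ takes values in a closed half great circle, every solution of $(\mathcal P)$ satisfies (i)–(iii) in the interior of $D$.*

**Proof of Theorem 2, assuming Theorem 1.** Existence follows from compactness in $BV$ and lower semicontinuity. A solution of $(\mathcal P_*)$ is a local minimizer in the interior of $D$, which gives (a).

In case (b), identity (1) gives $|DC|_*=|DC|$ on the open set. Every competitor satisfies $|DC'|\le|DC'|_*$, so $C$ is again a local minimizer there.

For (c), rotate the half circle to $\{c_3=0,\ c_2\ge0\}$. The map $\Pi(c)=(c_1,(c_2^2+c_3^2)^{1/2},0)$ is 1-Lipschitz, preserves $S^2$ and fixes the data. Hence $|D\Pi(C)|\le|DC|$, and the fitting term does not increase. Minimality forces $|\nabla\Pi(C)|=|\nabla C|$ a.e. Where $C\ne\pm e_1$, this means that both columns of $\nabla C$ are tangent to the meridian through $C$ with poles $\pm e_1$. Where $C=\pm e_1$, we have $\nabla C=0$ a.e. Thus (ii) holds, and (b) applies. $\square$

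The constraint is essential. We have $|A|_*\ge A_{11}+A_{22}$, with equality for symmetric nonnegative $2\times2$ matrices. By the divergence theorem, the gradient of any convex function therefore minimizes the total nuclear variation among unconstrained maps. Such gradients can violate each of (i)–(iii).

If the convex function is the signed distance from the boundary of a convex set, its gradient has unit length and is a local minimizer in our sense. A noncircular ellipse shows that jump parts and absolutely continuous parts both occur.

### 2.1 A convex potential and a maximum principle

From now on $u$ is a local minimizer, unless stated otherwise, and $Q\Subset U$ is an open square.

**Lemma 1** *There are a Lipschitz convex function $w$ on $Q$ and a Borel field $R$ of $m\times2$ matrices such that*

$$Du=R\,D^2w,\qquad R^TR=I,\qquad |Du|_*=\Delta w. \tag{2}$$

**Proof.** By polar decomposition, $Du=RM$, where $R^TR=I$ and $M$ is a measure with values in the symmetric nonnegative matrices. Let $\varphi\in C_c^\infty(U;\mathbb R^2)$ and $\Phi=\mathrm{id}+\tau\varphi$, with $\tau$ small. A change of variables shows that $u\circ\Phi^{-1}$ has energy $\int|M(I+\tau\operatorname{adj}\nabla\varphi)|_*$.

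For a $2\times2$ matrix with nonnegative determinant,

$$|A|_*^2=(A_{11}+A_{22})^2+(A_{12}-A_{21})^2.$$

The energy is therefore differentiable at $\tau=0$, and minimality gives

$$\int\partial_2\varphi_2\,dM_{11}-\int(\partial_1\varphi_2+\partial_2\varphi_1)\,dM_{12}+\int\partial_1\varphi_1\,dM_{22}=0.$$

Thus the rows of $M$ are curl free. Since $M$ is symmetric and nonnegative, it is the Hessian of a convex function on a square slightly larger than $Q$. $\square$

Let $J$ be the set where $w$ is not differentiable. It is $\sigma$-finite for $\mathcal H^1$ and contains the jump set of $\nabla w$. By (2), it agrees with $J_u$ up to a $|Du|$-null set. So (i) says that $D^2w\llcorner(Q\setminus J)$ is absolutely continuous.

**Lemma 2** *Let $O\Subset U$ be open and convex. If the inner trace of $u$ on $\partial O$ lies in a closed spherical cap $\mathcal K$ of angular radius $r\le\pi/4$, then $u\in\mathcal K$ a.e. in $O$.*

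**Proof.** Choose a $C^1$ function $\psi:[0,\pi]\to[0,\pi/2]$ with $\psi(\theta)=\theta$ on $[0,r]$ and $\psi=0$ near $\pi$, such that $|\psi'|<1$ and $\sin\psi(\theta)<\sin\theta$ on $]r,\pi[$. Let $\Pi$ be the map of the sphere that replaces the polar angle $\theta$ about the center of $\mathcal K$ by $\psi(\theta)$.

The differential of $\Pi$ has norm at most one, and less than one outside $\mathcal K$. Hence $\Pi$ strictly shortens every chord with an endpoint outside $\mathcal K$. Replace $u$ by $\Pi(u)$ in $O$. Minimality shows that both traces of $u$ lie in $\mathcal K$ at a.e. jump point, and that $u\in\mathcal K$ a.e. for the diffuse part of $|Du|$. By the chain rule, $\operatorname{dist}^2(u,\operatorname{conv}\mathcal K)$ has zero derivative in $O$. It also has zero trace, so it vanishes. $\square$

## 3 Insertion of a region of constant color

For $a\in\mathbb R^2$ and a symmetric nonnegative matrix $M$, set

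$$e(a,M)=\sup_{\zeta\in\mathbb R^2}\{2a\cdot\zeta-M\zeta\cdot\zeta\}.$$

This function is convex, positively one-homogeneous, lower semicontinuous and nonincreasing in $M$. It satisfies $e(M\zeta,M)=M\zeta\cdot\zeta$.

Given any convex $w$ and a scalar $f\in BV_{\rm loc}$, define the measure $\mathcal E_w(f)=e(Df,D^2w)$. For vector valued $f$ we sum over the components; the result does not depend on the orthonormal basis. By Reshetnyak's theorem [4], $\mathcal E_w(f)$ is lower semicontinuous on open sets under weak convergence of $(Df,D^2w)$.

Since $|ZM|_*\le|ZM^{1/2}|\,|M^{1/2}|$, we have

$$2|Df|_*\le\mathcal E_w(f)+\Delta w, \tag{3}$$

with equality for the pair $(u,w)$ of Lemma 1.

Let $w$ be convex on an open convex set $O$, and let $\ell$ be affine. We call $\Sigma=\{x\in O:w<\ell\}$ a *section* if it is nonempty and $\Sigma\Subset O$. The phrase "for almost every height" refers to adding a constant to $\ell$. For almost every height, the measure

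$$\nu=|\nabla(w-\ell)|^{-1}\,\mathcal H^1\llcorner\partial\Sigma$$

is well defined. A bar denotes the mean with respect to $\nu$. The outer normal $n$ of $\Sigma$ has zero integral, so

$$\overline{\nabla w}=\nabla\ell. \tag{4}$$

We also need a convergence property. Suppose that convex functions $w_j$ converge locally uniformly to $w$, and that $f_j\to f$ in $L^1_{\rm loc}$ with local uniform bounds. Then, along a subsequence, for almost every height and every continuous $F$,

$$\int_{\partial\Sigma_j}F(f_j)\,d\nu_j\to\int_{\partial\Sigma}F(f)\,d\nu. \tag{5}$$

To see this, take polar coordinates $(r,\theta)$ about a minimum point of $w-\ell$, and parametrize points by $\theta$ and $t=w_j-\ell$. On compact ranges of admissible heights, these parametrizations are uniformly bi-Lipschitz and converge uniformly. Moreover $d\nu_j=r\,d\theta/\partial_r(w_j-\ell)$, and $\nabla w_j\to\nabla w$ in $L^1_{\rm loc}$. Both $f_j$ and the density therefore converge in $L^1(d\theta\,dt)$, and Fubini's theorem gives (5).

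### 3.1 The cost of an insertion

**Lemma 3** *Let $w$ be any convex function on $O$, and let $f\in BV_{\rm loc}(O;\mathbb R^m)$ be bounded. For sections of a given slope and almost every height, and for all $a\in\mathbb R^m$,*

$$\int_{\partial\Sigma}|a\cdot(f-\bar f)|^2d\nu\le\mathcal E_w(a\cdot f)(\Sigma).$$

**Proof.** First let $w$ and $f$ be smooth, with $f$ scalar and $\ell=0$. Solve the Neumann problem

$$\Delta\psi=0\ \text{ in }\Sigma,\qquad|\nabla w|\,\partial_n\psi=f-\bar f\ \text{ on }\partial\Sigma.$$

It is solvable by the definition of $\bar f$. Put $E=\int|f-\bar f|^2d\nu$. Then $\int_\Sigma\nabla f\cdot\nabla\psi=E$. Since $w=0$ on $\partial\Sigma$ and $w<0$ in $\Sigma$, two integrations by parts give

$$\int_\Sigma\nabla^2w\,\nabla\psi\cdot\nabla\psi=E-\frac12\int_\Sigma\nabla w\cdot\nabla|\nabla\psi|^2=E+\int_\Sigma w\,|\nabla^2\psi|^2\le E.$$

Taking $\zeta=\nabla\psi$ in the definition of $e$ yields $\mathcal E_w(f)(\Sigma)\ge2E-E=E$.

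In general, mollify $w$ and $f$ with the same kernel. By Jensen's inequality, the energy density of the mollified pair is at most the mollification of $\mathcal E_w(a\cdot f)$. Pass to the limit by (5), at heights where $|Df|+|D^2w|$ does not charge $\partial\Sigma$. $\square$

Now let $u$ be any sphere valued $BV_{\rm loc}$ map with $\mathcal E_w(u)$ locally finite. Given a section, choose a unit vector $c$ with $\bar u=|\bar u|c$. The *insertion* replaces $(u,w)$ by

$$u'=\begin{cases}c&\text{in }\Sigma,\\u&\text{elsewhere,}\end{cases}\qquad w'=\max(w,\ell).$$

We define its *cost* by

$$\mathcal I=\int_{\partial\Sigma}v^2d\nu-\mathcal E_w(v)(\Sigma),\qquad v=\tfrac12|u-c|^2=1-u\cdot c.$$

**Proposition 1** *For almost every height, and for $\Sigma\Subset O'\Subset O$,*

$$(\mathcal E_{w'}(u')+\Delta w')(O')\le(\mathcal E_w(u)+\Delta w)(O')+\mathcal I.$$

**Proof.** Since $w'-w$ has compact support in $O'$, we have $\Delta w'(O')=\Delta w(O')$. For almost every height, $Du$ and $D^2w$ do not charge $\partial\Sigma$. On $\partial\Sigma$,

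$$Du'=(u-c)\otimes n\,\mathcal H^1,\qquad D^2w'=|\nabla(w-\ell)|\,n\otimes n\,\mathcal H^1.$$

The change in $\mathcal E$ is therefore $\int|u-c|^2d\nu-\mathcal E_w(u)(\Sigma)$.

Write $u-c=u_T-vc$ with $u_T\perp c$. Then $|u-c|^2=|u_T|^2+v^2$ and $\mathcal E_w(u)=\mathcal E_w(u_T)+\mathcal E_w(v)$. The choice of $c$ gives $\overline{u_T}=0$, so the contribution of $u_T$ is nonpositive by Lemma 3. $\square$

Return to the pair $(u,w)$ of Lemma 1, and let $\omega$ be smooth and convex. Starting from $(u,w+\omega)$, perform finitely many successive insertions in $O'\Subset Q$. Minimality, (3), Proposition 1 and $\mathcal E_{w+\omega}\le\mathcal E_w$ show that their costs satisfy

$$\sum\mathcal I\ge-\Delta\omega(O'). \tag{6}$$

### 3.2 Rescaled insertions

We now write points of the plane as $(x,y)$. The letter $K$ denotes constants independent of $j$. Consider affine maps and convex functions

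$$A_j(\xi,\eta)=(x_j+W_j\xi+s_jL_j\eta,\ y_j+L_j\eta),\qquad w_j=\frac{(w-\ell_j)\circ A_j}{k_jW_j}, \tag{7}$$

where $W_j,L_j,k_j>0$ and $\ell_j$ is affine. We call this a *blow-up sequence* on a bounded open convex set $O$ if:

- $A_j(O)\subset Q$ and $k_j\to0$;
- $s_j$ and $\varepsilon_j=W_j/L_j$ are bounded;
- $w_j$ converges locally uniformly in $O$ to a function $w_\infty$.

Set $u_j=(u\circ A_j-b_j)/k_j$, with constants $b_j\in\mathbb R^m$ to be chosen. By (2),

$$Du_j=(R\circ A_j)\begin{pmatrix}1&0\\-s_j&\varepsilon_j\end{pmatrix}D^2w_j. \tag{8}$$

Thus $Du_j$ is locally bounded in mass. Given a convex $O'\Subset O$, slicing provides a slightly larger dilate of $O'$ on whose boundary $u_j$ has variation at most $K$. On the image of this boundary, $u$ lies in a cap of radius $Kk_j$. Lemma 2 gives, for large $j$,

$$\operatorname*{ess\,osc}_{A_j(O')}u\le Kk_j. \tag{9}$$

An insertion can be read in the rescaled variables. Its cost is $k_j^3L_j\,\mathcal I_j$, where

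$$\mathcal I_j=\int_{\partial\Sigma_j}v_j^2d\nu_j-\mathcal E_{w_j}(v_j)(\Sigma_j),\qquad v_j=\tfrac12|u_j-c_j|^2,$$

and $b_j+k_jc_j$ is the inserted color.

**Lemma 4** *Let $w_j\to w_\infty$ be any locally uniformly convergent sequence of convex functions. Let $u_j$ be locally bounded in $BV\cap L^\infty$, with $\mathcal E_{w_j}(u_j)$ locally finite, $b_j+k_ju_j$ sphere valued and $k_j\to0$. Suppose that $u_j\to Z\nabla w_\infty$ in $L^1_{\rm loc}$ for a constant matrix $Z$. Consider sections of $w_\infty$ of slope $g$, and put $v=\frac12|Z(\nabla w_\infty-g)|^2$. Along a subsequence and for almost every height,*

$$c_j\to Zg,\qquad\int v_j^2d\nu_j\to\int v^2d\nu,\qquad\limsup_j\mathcal I_j\le\int v^2d\nu-\mathcal E_{w_\infty}(v)(\Sigma).$$

*The pairs $(u_j',w_j')$ obtained by insertion satisfy the same assumptions, with limit $w_\infty'=\max(w_\infty,\ell)$.*

**Proof.** By (4) and (5), $\bar u_j\to Zg$. For a sphere valued map, one minus the squared length of its mean equals its variance, which here is $O(k_j^2)$. Hence $c_j-\bar u_j=O(k_j)$, and $c_j\to Zg$. The next two assertions follow from (5) and lower semicontinuity. Finally, $u_j'\to Zg=Z\nabla w_\infty'$ in $\Sigma$, and the sections $\Sigma_j$ have bounded perimeters. $\square$

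## 4 Regularity of minimizers

### 4.1 The rank of the gradient

**Proposition 2** *The gradient $\nabla u$ has rank at most one almost everywhere.*

**Proof.** Otherwise, by Alexandrov's theorem and differentiation of measures, there is a point where $w$ is twice differentiable with positive definite Hessian $M$, and where

$$\int_{B_r}|R-R_0|\,d\Delta w=o(r^2),\qquad R_0^TR_0=I.$$

Blow up at this point with $W_j=L_j=k_j\to0$ and $s_j=0$. Then $w_\infty(z)=\frac12Mz\cdot z$ on $\mathbb R^2$. By (8) and (9), with suitable $b_j$, Lemma 4 applies with $Z=R_0$ on any disk.

Put $H=\nabla w_\infty-g$. Since $H=|H|n$ on $\partial\Sigma$, the upper bound in Lemma 4 equals

$$\Big(\tfrac14\operatorname{div}(|H|^2H)-\mathcal E_{w_\infty}\big(\tfrac12|H|^2\big)\Big)(\Sigma). \tag{10}$$

*Step 1: Distinct eigenvalues.* The measure in (10) has density

$$\tfrac14\big(|H|^2\operatorname{tr}M-2MH\cdot H\big). \tag{11}$$

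Take $g=0$. On the ellipse $\Sigma$ we have $\int_\Sigma H\otimes H=\kappa M$ for some $\kappa>0$. So (10) equals $-\frac\kappa4(\lambda_1-\lambda_2)^2$, where $\lambda_1,\lambda_2$ are the eigenvalues of $M$. If they differ, this contradicts (6) with $\omega=0$.

*Step 2: Equal eigenvalues.* Now the first insertion has $\limsup\mathcal I_j\le0$. Changing the scales by fixed factors, we may assume that $M=I$ and that its limit section is the unit disk. Then $w_\infty'=\frac12\max(|z|^2,1)$.

Perform a second insertion with $\ell=4\xi-t$, where $t$ is a generic number near $3/2$. Its limit section meets the unit circle in an arc $|\theta|<\alpha$, with $\alpha$ near $\pi/3$. We apply (10) to $w_\infty'$ and $g=(4,0)$.

The measure vanishes inside the disk, where $H$ is constant. It also vanishes outside the disk, by (11). On the circle, $D^2w_\infty'=n\otimes n\,\mathcal H^1$, and $H$ jumps from $-g$ to $n-g$. With $\beta=g\cdot n=4\cos\theta$, the density there is

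$$\tfrac14\big[(17-2\beta)(1-\beta)+16\beta\big]-\tfrac14(1-2\beta)^2=\cos\theta-4\cos2\theta.$$

Its integral over the arc is $2\sin\alpha-4\sin2\alpha$, which is close to $-\sqrt3$. The two costs thus have a negative sum for large $j$, contrary to (6). $\square$

### 4.2 Thin sections

**Proposition 3** *Consider a blow-up sequence with $\varepsilon_j\to0$. Suppose that there are constant matrices $R_j$ with $R_j^TR_j=I$ such that, for every $O'\Subset O$,*

$$\int_{A_j(O')}\big(|R-R_j|+1_J\big)\,dD_{11}w=o(k_jL_j). \tag{12}$$

*Then $w_\infty$ has no section. If also $W_j=o(k_jL_j)$, then $w_\infty+\Lambda\eta^2$ has no section for any $\Lambda\ge0$.*

**Proof.** Suppose that $w_\infty+\Lambda\eta^2$ has a section, with $\Lambda=0$ in the first case. After changing $\ell_j$, we may assume that its slope is zero. Write $p_j=\partial_1w_j$ and $p_\infty=\partial_1w_\infty$.

*Step 1: The colors are asymptotically collinear.* Along a subsequence, $R_j(1,-s_j)^T$ converges to a vector $a$ with $|a|\ge1$. The functions $\beta_j=|(R\circ A_j)(1,-s_j)^T-a|$ are bounded, and (12) gives $\int_{O'}\beta_j\,dD_{11}w_j\to0$. Since $D^2w_j$ is nonnegative,

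$$\int_{O'}\beta_j\,d|D_{12}w_j|\le\Big(\int_{O'}\beta_j^2\,dD_{11}w_j\Big)^{1/2}\big(D_{22}w_j(O')\big)^{1/2}\to0.$$

By (8), we can choose $b_j$ so that $f_j=u_j-ap_j\to0$ strongly in $BV_{\rm loc}$. By (9), the $u_j$ are locally uniformly bounded.

On a horizontal slice, the supremum of $|f_j|$ is controlled by its $BV$ norm on a slightly longer slice, while the variation of $p_j$ is at most $K$. Integrating over the slices, with precise representatives and $J_j=A_j^{-1}(J)$, we obtain

$$\int_{O'\setminus J_j}|f_j|\,dD_{11}w_j\to0. \tag{13}$$

*Step 2: The cost is negative.* Apply Lemma 4 to $\hat w_j=w_j+\Lambda\eta^2$, with $Z=a\otimes e_1$. At a generic height, $c_j\to0$ and

$$\int v_j^2d\nu_j\to\frac{|a|^4}4\int_{\partial\Sigma}p_\infty^4\,d\nu=\frac{|a|^4}4\int_{\partial\Sigma}p_\infty^3n_1\,d\mathcal H^1=\frac{|a|^4}4\,\Theta,$$

where $\Theta=D_1(p_\infty^3)(\Sigma)>0$.

For the other term, take $\zeta=(|a|^2p_j,0)$ outside $J_j$ and $\zeta=0$ on $J_j$ in the definition of $e$. Outside $J_j$,

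$$D_1v_j=(ap_j+f_j-c_j)\cdot(a\,D_{11}w_j+D_1f_j).$$

Using (13), we find

$$\mathcal E_{\hat w_j}(v_j)(\Sigma_j)\ge|a|^4\int_{\Sigma_j\setminus J_j}p_j^2\,dD_{11}w_j-o(1)=\frac{|a|^4}3D_1(p_j^3)(\Sigma_j)-o(1).$$

The last equality is the chain rule, since the jumps contribute $o(1)$ by (12). The nonnegative measures $D_1(p_j^3)$ converge weakly to $D_1(p_\infty^3)$. Therefore

$$\limsup_j\mathcal I_j\le\Big(\frac14-\frac13\Big)|a|^4\Theta<0.$$

On the other hand, (6) with $\omega=\Lambda k_jW_j(y-y_j)^2/L_j^2$ gives

$$\mathcal I_j\ge-2\Lambda|O|\,\frac{W_j^2}{k_j^2L_j^2}.$$

The right side tends to zero in both cases, a contradiction. $\square$

### 4.3 Straight segments

We must now find thin sections satisfying (12). Lebesgue points for balls do not give this, so we change coordinates.

Extend $w$ to a finite convex function on $\mathbb R^2$ with superlinear growth. Its partial Legendre transform

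$$h(p,y)=\max_x\{px-w(x,y)\}$$

is continuous, convex in $p$ and concave in $y$. Let $X(p,y)$ be the smallest maximizer and $\Xi(p,y)=(X(p,y),y)$. By slicing, $\Xi$ carries Lebesgue measure to $D_{11}w$. Put $P=\Xi^{-1}(Q\setminus J)$. Let $F=(R,1_J)\circ\Xi$ on $\Xi^{-1}(Q)$, and $F=0$ elsewhere.

Almost every $z_0=(p_0,y_0)\in P$ has the following four properties.

**(G1)** The averages of $|F-F(z_0)|$ over rectangles centered at $z_0$, with sides parallel to the axes, tend to zero with their diameter.

This is the strong differentiation theorem for bounded functions [15]. It places no restriction on the ratio of the sides.

**(G2)** The map $\mathcal M(p,y)=\{(x,q):(p,q)\in\partial w(x,y)\}$ has a single value $(x_0,q_0)$ at $z_0$. For all $(x,q)\in\mathcal M(z)$, as $z=(p,y)\to z_0$,

$$\begin{aligned}x-x_0&=\sigma(p-p_0)+\sigma'(y-y_0)+o(|z-z_0|),\\q-q_0&=\mu'(p-p_0)+\mu(y-y_0)+o(|z-z_0|),\end{aligned}$$

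with $\sigma,\mu\ge0$.

Indeed, $\mathcal M$ is maximal monotone with domain $\mathbb R^2$, and such maps are differentiable a.e. in this sense [17, 2]. Monotonicity of $X(\cdot,y)$ also gives, for Borel sets $E$,

$$\int_{\Xi^{-1}(E)}\sigma\,dp\,dy\le|E|. \tag{14}$$

**(G3)** $\sigma\mu=0$.

By (14) and Proposition 2, at a.e. point with $\sigma>0$ the map $\partial w$ is differentiable at $\Xi(z_0)$ with singular derivative. Move from $\Xi(z_0)$ along a nonzero null vector $(\zeta_1,\zeta_2)$. Then (G2) gives $\zeta_1=\sigma'\zeta_2$ and $\mu\zeta_2=0$, so $\mu=0$.

**(G4)** For some $k_0>0$, the function $h(\cdot,y_0)$ is affine on no interval $[p-k,p+k]$ with $0<k\le k_0$ and $|p-p_0|\le2k$.

The interior of such an interval is mapped by $\Xi(\cdot,y_0)$ to a point where $w$ is not differentiable. Thus (G4) holds whenever $p_0$ is a density point of $\{p:(p,y_0)\in P\}$.

**Proposition 4** *For almost every $(p_0,y_0)\in P$, the function $h(p_0,\cdot)$ is affine near $y_0$.*

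**Proof.** By Egorov's theorem, it suffices to consider a compact set $G\subset P$ on which (G1)–(G4) hold, with (G1) and (G2) uniform and the coefficients in (G2) bounded. For a.e. $z_0=(p_0,y_0)\in G$, there are points $(p_0,y_j^\pm)\in G$ with $y_j^-\uparrow y_0$ and $y_j^+\downarrow y_0$ strictly. Suppose that $h(p_0,\cdot)$ is affine on none of the intervals $]y_j^-,y_j^+[$. We drop the index $j$ where possible.

*Step 1: Choice of the scales.* For $y\in]y^-,y^+[$, set $d=d(y)=\frac14\min(y-y^-,y^+-y)$ and

$$\begin{aligned}V(p,y,k)&=h(p+k,y)+h(p-k,y)-2h(p,y),\\T(p,y)&=2h(p,y)-h(p,y+d)-h(p,y-d).\end{aligned}$$

Both quantities are nonnegative. Second differences commute, so

$$V(p,y+d,k)+V(p,y-d,k)+T(p+k,y)+T(p-k,y)=2V(p,y,k)+2T(p,y). \tag{15}$$

Call $(p,y,k)$ *narrow* if

$$0<k\le k_0,\qquad|p-p_0|\le2k,\qquad V(p,y,k)\le T(p,y).$$

The supremum of $kT(p,y)$ over narrow triples is finite. It is positive, because we may take $p=p_0$, a point with $T(p_0,y)>0$, and $k$ small. Choose a narrow triple whose value exceeds half the supremum, and put

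$$t=T(p,y),\qquad L=d(y),\qquad W=t/k.$$

As $j\to\infty$ we have $t\to0$. Then $k\to0$, by (G4) and the continuity of $h$.

By (15), $V(p,y\pm L,k)\le4t$. It follows that $T(p,y\pm L)<4t$, since otherwise $(p,y\pm L,k)$ would be narrow with value at least $4kt$.

Now $T(p,y')$ is the integral of the tent function $(d(y')-|\c-y'|)_+$ against the measure $-D_{yy}h(p,\cdot)$. Also $d(y\pm L)\ge3L/4$. Adding the three tents centered at $y$ and $y\pm L$ gives

$$-D_{yy}h(p,\cdot)\big([y-\tfrac32L,\,y+\tfrac32L]\big)\le36\,t/L. \tag{16}$$

*Step 2: Normalization.* Choose $A$ as in (7), with $A(0,\pm\frac32)=\Xi(p,y\pm\frac32L)$. Choose $\ell$ with $\partial_1\ell=p$ so that $\tilde w=(w-\ell)\circ A/t$ vanishes at $(0,\pm\frac32)$. Let $\tilde h$ be the partial Legendre transform of $\tilde w$. Its second differences are those of $h$, divided by $t$.

The function $\phi(\eta)=\min_\xi\tilde w(\xi,\eta)=-\tilde h(0,\eta)$ is convex and vanishes at $\pm\frac32$. By (16), it is $K$-Lipschitz between these points. Moreover,

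$$\phi(1)+\phi(-1)-2\phi(0)=1.$$

For $|\eta|\le\frac32$ we have $\tilde w(0,\eta)\le0$, and hence $\tilde h(\cdot,\eta)\ge0$. Narrowness gives $\tilde h(\pm1,0)\le K$. A nonnegative concave function on an interval is at most twice its value at the midpoint. So $\tilde h(\pm1,\eta)\le K$, which means that

$$\tilde w(\xi,\eta)\ge|\xi|-K\qquad\text{for }|\eta|\le\tfrac32. \tag{17}$$

Let $\phi_0$ be the affine function agreeing with $\phi$ at $\pm1$. The function $\phi-\phi_0-\eta^2/4$ equals $-\frac14$ at $\pm1$ and $-\frac12$ at $0$. It therefore attains its minimum over $[-1,1]$ at a point $\eta_1$ with $1-|\eta_1|\ge1/K$. After subtracting from $\tilde w$ an affine function of $\eta$ with bounded coefficients, we have

$$\min_\xi\tilde w(\xi,\eta_1)=0,\qquad\tilde w(\xi,\eta)\ge\tfrac14(\eta-\eta_1)^2\quad\text{for }|\eta|\le1. \tag{18}$$

By convexity, $\tilde w\ge0$ everywhere. Estimate (17) persists, and $\tilde w(0,\pm\frac32)\le K$. For $y_1=y+L\eta_1$ we have $d(y_1)\ge3L/4$, so (18) gives

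$$T(p,y_1)\ge\gamma t,$$

with an absolute constant $\gamma>0$.

*Step 3: An upper bound near the minimum.* Put $N=4+16/\gamma$. We claim that, for large $j$, all subgradients of $\tilde w(\cdot,\eta_1)$ have modulus less than $N$ wherever $\tilde w(\cdot,\eta_1)\le\gamma/4$.

Otherwise, by convexity, some such point $\xi$ has subgradient exactly $N$ or $-N$. The two cases are symmetric, and we take $N$. Then

$$\tilde h(N,\eta_1)+\tilde h(0,\eta_1)-2\tilde h(N/2,\eta_1)\le\tilde w(\xi,\eta_1)\le\gamma/4.$$

With $k'=Nk/2$ and $p'=p+k'$, this says that $V(p',y_1,k')\le\gamma t/4$. By (15),

$$T(p',y_1)\ge\tfrac12T(p,y_1)-V(p',y_1,k')\ge\gamma t/4.$$

Also $|p'-p_0|\le2k'$, and $k'\le k_0$ for large $j$. Thus $(p',y_1,k')$ is narrow with value at least $2kt$. This contradicts our choice and proves the claim.

Consider the segment

$$\Gamma=\{(\xi,\eta_1):\tilde w(\xi,\eta_1)\le\gamma/8\},$$

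which is uniformly bounded by (17). By the claim, $\tilde w\le\gamma/4$ on the segment obtained by prolonging $\Gamma$ by $\gamma/(8N)$ at both ends. Take the convex hull of that segment with $(0,\pm\frac32)$. We obtain an absolute $r>0$ such that $0\le\tilde w\le K$ on the $2r$-neighborhood of $\Gamma$.

Next let $\tilde w(\xi,\eta)\le\delta$, with $\delta$ small. By (18) and convexity, $|\eta-\eta_1|\le2\sqrt\delta$, and by (17), $|\xi|\le K$. Move from this point toward the appropriate one of $(0,\pm\frac32)$ until the height is $\eta_1$. The displacement is at most $K\sqrt\delta$, and the new value of $\tilde w$ is at most $\delta+K\sqrt\delta$. Hence, for a small absolute $\delta$, the set $\{\tilde w\le\delta\}$ lies within distance $r/2$ of $\Gamma$.

Along a subsequence the segments $\Gamma$ converge. Let $O$ be the open $r$-neighborhood of their limit. Along a further subsequence, the functions $w_j=\tilde w$ are uniformly Lipschitz in $O$ and converge to a function $w_\infty$. The set $\{w_\infty<\delta/2\}$ is a section.

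*Step 4: The sections are thin.* Let $z_j$ be the one of the points $(p_0,y_j^\pm)$ whose second coordinate is nearer to $y$. If $(x',y')\in A_j(O)$ and $(p',q')\in\partial w(x',y')$, the Lipschitz bound places $(p',y')$ in a rectangle centered at $z_j$ with sides $Kk$ and $KL$. By (G2) at $z_0$, the sets $A_j(O)$ shrink to $\Xi(z_0)\in Q$. By (G1) at $z_j$, condition (12) holds with $R_j=R(\Xi(z_j))$.

It remains to control $\varepsilon_j$ and $s_j$. Put $\kappa=k/L$, and use (G2) at $z_j$. Its first line, applied at two points of $A_j(O)$ with the same height and at distance $rW$, gives

$$\varepsilon_j\le K\sigma\kappa+o(1+\kappa).$$

Convexity gives $kW=t\le L(q^+-q^-)$ whenever $(x^\pm,q^\pm)\in\mathcal M(p,y\pm L)$. The second line of (G2) therefore gives

$$\varepsilon_j\le2\mu/\kappa+o(1+1/\kappa).$$

Pass to a subsequence on which $\kappa$ converges in $[0,\infty]$. If the limit is $0$, use the first estimate, and if it is $\infty$, use the second. Otherwise use (G3). In all cases $\varepsilon_j\to0$.

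The first line of (G2), at the points $A_j(0,\pm\frac32)$, also gives $|s_j|\le K(1+\kappa)$. On the other hand,

$$\partial_2(w-\ell_j)\circ A_j=k(-s_j\partial_1w_j+\varepsilon_j\partial_2w_j).$$

The left side oscillates by at most $K(k+L)$ in $O$. The oscillation of $\partial_1w_j$ is bounded below, because $w_\infty$ has a section. Hence $|s_j|\le K(1+1/\kappa)$, and $s_j$ is bounded.

We have constructed a blow-up sequence that contradicts Proposition 3. $\square$

### 4.4 Proof of Theorem 1

Assertion (ii) is Proposition 2. The other assertions are local, so we work in $Q$.

Fix $z_0\in P$ satisfying (G1), (G2) and the conclusion of Proposition 4. Then $\min_x(w(x,y)-p_0x)$ is affine for $y$ near $y_0$. Join two minimum points, one on each side of $y_0$. The resulting segment consists of minimum points, and it passes through $(x_0,y_0)$ by (G2). Hence there is an affine function $\ell\le w$, with $\partial_1\ell=p_0$, which equals $w$ on a segment

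$$\{(x_0+s\eta,\ y_0+\eta):|\eta|\le L_0\}\subset Q.$$

Put

$$m(r)=\max_\pm\,(w-\ell)(x_0\pm r,y_0),\qquad O=\{|\xi|/2+|\eta|<1\}.$$

Since $w$ is differentiable at $(x_0,y_0)$, we have $m(r)=o(r)$. Both blow-up sequences below are centered at this point, with $s_j=s$ and $\ell_j=\ell$.

*Step 1: The color is constant on a segment.* Take

$$L_j=L_0,\qquad W_j\to0,\qquad k_j=m(2W_j)/W_j+W_j.$$

Convexity gives $0\le w_j\le1$ on $O$, so a subsequence is a blow-up sequence. By (9), the oscillation of $u$ tends to zero on shrinking neighborhoods of the middle half of the segment. Thus $u$ has the same essential limit at every point of that half.

*Step 2: The coefficient $\sigma$ is positive.* Suppose that $\sigma=0$. By (G2) with $y=y_0$, every horizontal subgradient $p$ at $(x_0\pm r,y_0)$ satisfies $r=o(|p-p_0|)$. Therefore $m(r)/r^2\to\infty$. In particular, $m(2r)\le8m(r)$ for arbitrarily small $r$, since otherwise $m$ would decay cubically.

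Choose $L_j\to0$. Then choose such radii $W_j$ so small that, with $k_j=m(W_j)/W_j$,

$$W_j/L_j\to0,\qquad W_j/(k_jL_j)\to0.$$

We have $0\le w_j\le8$ on $O$, and a subsequence converges. Condition (12) follows from (G1) at $z_0$, as in the preceding proof.

The limit is nonnegative, vanishes at the origin, and equals $1$ at one of the points $(\pm1,0)$, say at $(1,0)$. Then $w_\infty-\xi/2$ vanishes at the origin and is at least $\frac12$ at $(\pm1,0)$. For small $\delta$ and large $\Lambda$, the function $w_\infty-\xi/2+\Lambda\eta^2$ exceeds $\frac14$ on the boundary of $[-1,1]\times[-\delta,\delta]$. So $w_\infty+\Lambda\eta^2$ has a section, contrary to Proposition 3.

*Step 3: Conclusion.* We have shown that $\sigma>0$ a.e. in $P$. If $E\subset Q\setminus J$ is a Borel set of Lebesgue measure zero, (14) now gives

$$D_{11}w(E)=|\Xi^{-1}(E)|=0.$$

Moreover, Step 1 applies at $D_{11}w$-almost every point of $Q\setminus J$. Exchanging the coordinates gives both statements for $D_{22}w$. Since $|Du|_*=D_{11}w+D_{22}w$, assertions (i) and (iii) follow. $\square$

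## 5 Conclusion

For arbitrary data, a nuclear norm colorization has only jump and absolutely continuous variation in the interior of the region without color. Its gradual transitions there consist, almost everywhere, of straight segments of constant color. This regularity comes from the curvature of the chromaticity sphere.

For the Frobenius norm, the same description holds in open subsets of $D$ where the gradient has rank at most one. Where the rank is two, the analogue of (3) is no longer an equality, and the cancellation used here is lost. We have not settled whether a Cantor part can occur in that case, and we have not studied regularity where the fitting term is active.
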